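\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sE}{\mathsf{E}}

\title{The Deep BSDE Loss in the Many-Particle Limit\\ for Stochastic Control under Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
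\maketitle

\begin{abstract}
A partially observed control problem can be approximated by a fully observed problem for $N$ weighted particles, which Lauri\`ere, Tan and Yang solve by the Deep BSDE method. We ask what the training loss measures when $N$ is large. We consider drift control with bounded Lipschitz data, nondegenerate private noise, and a forward system driven by a constant action of cost $J_0$. In continuous time, we compute the smallest loss compatible with an initial value $y$. For all but countably many $y$ above the optimal value, its exponential decay rate in $N$ is the least energy with which a partially observed controller can bring the cost below $y$. Under a convexity-type condition, and unless the constant action is optimal, the smallest loss tends to $(y-J_0)_+^2$, so the optimal value disappears from the limit. Sampling under a random control shared by all particles, together with an evaluation of the learned policy, restores an error bound that is uniform in $N$. For finitely many actions and smooth data this bound is of order $1/\log(1/\text{loss})$, and no sampling law chosen independently of the cost improves the order. Finally, on the linear--quadratic benchmark of Lauri\`ere, Tan and Yang, whose value is $0.4959$, global minimization of the discretized loss over DeepSets networks of arbitrary width yields asymptotically at most $0.4352$ when the number of time steps diverges more slowly than $\log N$.
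\end{abstract}

{\bf Key words.} Partial observation; Particle method; Deep BSDE method; A posteriori estimate

{\bf MSC codes.} 65C35, 65C30, 93E20, 60H10

\section{Introduction}

A controller who sees only a noisy signal has to work with the conditional law of the hidden state, an infinite-dimensional object. Bouchard and Tan \cite{BT} proposed to replace this law by $N$ weighted particles that share one control. Lauri\`ere, Tan and Yang \cite{LTY} turned the proposal into two algorithms. The second applies the Deep BSDE method \cite{HJE} to the backward stochastic differential equation (BSDE) of the particle problem. It simulates the particles without control, and trains an initial value $y$ and an integrand $Z$ to match the terminal condition in mean square.

Two facts support this algorithm. The particle value $V^N$ converges to the true value $V$, and for each $N$ the continuous-time loss vanishes only if $y=V^N$. To combine them, one needs a small loss to imply a small error when $N$ is large. Table~1 of \cite{LTY} gives a reason for doubt: the Deep BSDE results deteriorate as $N$ grows, and at $N=1000$ the learned controls cost more than the zero control.

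This paper asks what the loss measures as $N\to\infty$. We study the \emph{profile} $\Lambda_N(y)$, the smallest loss attainable with initial value $y$. A control moves all particles at once, so the law it induces has relative entropy of order $N$ with respect to the training law. The terminal condition can therefore be changed, at almost no loss, on the paths that useful controls produce. We quantify this effect and determine how far it can be repaired.

The first three results below concern continuous time and bounded Lipschitz data (Assumption~\ref{as:1}). We write $J_0$ for the cost of the constant action that drives the simulation.
\begin{itemize}
\item {\bf The limit of the loss.} We give a formula for $\Lambda_N$ at every $N$ (Proposition~\ref{pr:dual}). If $V<J_0$ and a convexity-type condition holds, then $\Lambda_N(y)\to(y-J_0)_+^2$ (Theorem~\ref{th:flat}). Every $y\le J_0$ minimizes the limit.
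\item {\bf The exact exponent.} For all but countably many $y>V$, the rate $-\frac1N\log\Lambda_N(y)$ converges to the value of a minimum-energy problem under partial observation (Theorem~\ref{th:rate}). When this value is positive, there are wrong solutions with exponentially small loss whose initial value also agrees with the cost of their own policy up to $O(1/N)$ (Corollary~\ref{co:check}).
\item {\bf An optimal repair.} Common random exploration and a policy evaluation give a loss with an error bound that is uniform in $N$ (Theorem~\ref{th:explore}). For finitely many actions and smooth data the bound is logarithmic. This order is optimal among sampling laws that do not depend on the cost (Proposition~\ref{pr:opt}).
\item {\bf The implemented scheme.} For a scalar class that includes the benchmark of \cite{LTY}, with $n\to\infty$ time steps and $n=o(\log N)$, global minimization over symmetric networks returns asymptotically at most a \emph{discounted} uncontrolled cost (Theorem~\ref{th:disc}). On the benchmark this is strictly less than $V$.
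\end{itemize}

\paragraph{Related works.}
Convergence of $V^N$ is proved in \cite{BT,LTY}. Bayraktar, Ekren, He and Zhang \cite{BEHZ} obtain the sharp rate $N^{-1/2}$ for smooth data on the torus. These results concern exact values, and ours do not contradict them. When the control acts through a nondegenerate common noise, \cite{BT} obtains BSDE estimates uniform in $N$ by changing the law of that noise alone. The BSDE of \cite{LTY} changes the law of all $N$ private noises.

A posteriori estimates bound the error of a BSDE scheme by its residual \cite{BS,HL,RSZ}. Their constants depend on the Lipschitz constant of the driver, here of order $\sqrt N$. The closest work is that of Andersson, Andersson and Oosterlee \cite{AAO,AAO2}. They compute the profile numerically and observe failures for strongly coupled or quadratic equations. They also point out that a decoupled scheme learns the feedback only near its training paths, while regarding it as adequate for the value \cite[Section~2.6]{AAO}. Our equation is decoupled and Lipschitz, and the value itself is lost. We know of no earlier description of the profile in a many-particle limit.

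Several tools are borrowed. Proposition~\ref{pr:dual} adapts the duality of mean--variance hedging and pricing errors \cite{Sch,HJ,Ji}. Training under several forward drifts was proposed, with numerical evidence, in \cite{AAO2}. Randomized controls appear in \cite{KLP}, and error bounds through a dominating sampling law in \cite{Mu}. The rounding in Theorem~\ref{th:explore} is a causal form of sum-up rounding \cite{SBD}.

\paragraph{Organization of the paper.}
Section~\ref{s:2} sets up the problem and determines the profile. Section~\ref{s:3} treats the repaired loss and the discretized scheme. Section~\ref{s:4} contains three examples, and Section~\ref{s:5} discusses limitations.

\section{Problem formulation and the loss profile}\label{s:2}

\subsection{The control problem and its particle BSDE}

The hidden state and the observation take values in $\R^d$ and satisfy
\[
\dd X_t=b(t,X_t,\alpha_t)\dd t+\sigma(t,X_t)\dd W_t+\sigma_0(t,X_t)\dd B_t,
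\qquad \dd U_t=h(t,X_t)\dd t+\dd B_t,
\]
with independent Brownian motions $W,B$ and a deterministic $X_0=x_0$. One minimizes $\E[\int_0^Tf(t,X_t,\alpha_t)\dd t+g(X_T)]$ over $A$-valued controls that are predictable for the filtration $\mathbb G=(\mathcal G_t)$ of $U$.

\begin{assumption}\label{as:1}
The set $A\subset\R^d$ is compact. The functions $b,\sigma,\sigma_0,h,f,g$ are bounded, continuous, and Lipschitz in $(t,x)$ uniformly in $a$. The matrix $\sigma$ has a bounded inverse.
\end{assumption}

Fix a reference action $a_0\in A$ and set $\theta(t,x,a):=\sigma(t,x)^{-1}(b(t,x,a)-b(t,x,a_0))$. We allow relaxed actions $\nu\in\mathcal P(A)$. The functions $b,f,\theta$ are extended to them by integration, and $a$ is identified with $\delta_a$. Positive constants $C,c$ never depend on $N$ or on the control.

\paragraph{Reference probability formulation.}
On any filtered space carrying a Brownian motion $(W,U)$, a predictable $\mathcal P(A)$-valued process $q$ determines $(X^q,L^q)$ through
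\begin{equation}\label{eq:state}
\dd X_t=\big(b(t,X_t,q_t)-\sigma_0h(t,X_t)\big)\dd t+\sigma(t,X_t)\dd W_t+\sigma_0(t,X_t)\dd U_t,\quad
\dd L_t=L_th(t,X_t)\cdot\dd U_t,
\end{equation}
started at $(x_0,1)$. Its pathwise cost and energy are
\[
\sC(q):=\int_0^TL^q_tf(t,X^q_t,q_t)\dd t+L^q_Tg(X^q_T),\qquad
\sE(q):=\frac12\int_0^T|\theta(t,X^q_t,q_t)|^2\dd t .
\]
All moments of $L^q$ and $\sC(q)$ are bounded uniformly in $q$. Let $\Qc$ be the set of $\mathbb G$-predictable $q$, and put
\[
J(q):=\E[\sC(q)],\qquad V:=\inf_{\Qc}J,\qquad J_0:=J(a_0).
\]
Relaxation does not change $V$; see Step~2 in the proof of Theorem~\ref{th:explore}.

For two controls on the same space, define
\begin{align*}
d_b(q,q')&:=\sup_t\Big\|\int_0^t\big(b(s,X^q_s,q_s)-b(s,X^q_s,q'_s)\big)\dd s\Big\|_{L^2},\\
d_f(q,q')&:=\E\Big|\int_0^TL^q_s\big(f(s,X^q_s,q_s)-f(s,X^q_s,q'_s)\big)\dd s\Big|.
\end{align*}
Gronwall's lemma, It\^o's isometry and the inequality $|l-l'|\le(l+l')|\log l-\log l'|$ give
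\begin{equation}\label{eq:stab}
\sup_t\big(\|X^q_t-X^{q'}_t\|_{L^2}+\|L^q_t-L^{q'}_t\|_{L^1}\big)\le Cd_b,\qquad
\E|\sC(q)-\sC(q')|\le Cd_b+d_f .
\end{equation}

\paragraph{The particle problem.}
Let $W^1,\dots,W^N,U$ be independent Brownian motions under $\Q$, with completed filtration $\mathbb F^N=(\mathcal F^N_t)$. Write $\|\cdot\|$ for the norm of $L^2(\Q)$. Let $(X^k,L^k)$ solve \eqref{eq:state} with the constant control $a_0$ and the noise $(W^k,U)$, and set
\[
F_t(a):=\frac1N\sum_kL^k_tf(t,X^k_t,a),\qquad G:=\frac1N\sum_kL^k_Tg(X^k_T).
\]
Let $\Qc_N$ be the set of $\mathbb F^N$-predictable relaxed controls. For $q\in\Qc_N$, put $\theta^k_t:=\theta(t,X^k_t,q_t)$, let $(D^q_t)$ be the stochastic exponential of $\sum_k\int\theta^k\cdot\dd W^k$, and write $D^q:=D^q_T$. Let $\Q^q:=D^q\Q$, with expectation $\E^q$.

Under $\Q^q$, the processes $W^{k,q}:=W^k-\int\theta^k\dd t$ and $U$ are independent Brownian motions, and $(X^k,L^k)$ solves \eqref{eq:state} with control $q$ and noise $(W^{k,q},U)$. Denote by $\sC^k(\cdot),\sE^k(\cdot)$ the functionals built on this noise. Then
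\begin{equation}\label{eq:logD}
\log D^q=\sum_k\sE^k(q)+\sum_k\int_0^T\theta^k_t\cdot\dd W^{k,q}_t,
\end{equation}
where the martingale has quadratic variation at most $CN$. The particle problem is
\[
J^N(q):=\E^q\Big[\int_0^TF_t(q_t)\dd t+G\Big]=\frac1N\sum_k\E^q[\sC^k(q)],\qquad V^N:=\inf_{\Qc_N}J^N .
\]
We have $|J^N|\le K:=T\|f\|_\infty+\|g\|_\infty$ and $1\le\|D^q\|^2\le e^{NT\|\theta\|_\infty^2}$. If $q\in\Qc$, the particles are i.i.d.\ given $U$ under $\Q^q$, and $J^N(q)=J(q)$. Hence $V^N\le V$. Moreover $V^N\to V$, by \cite[Proposition~2.3]{LTY} or Remark~\ref{re:cv} below.

\paragraph{The Deep BSDE loss.}
Define the Hamiltonian
\[
\mathcal H_t(z):=\min_{a\in A}\Big\{F_t(a)+\sum_{k\le N}z^k\cdot\theta(t,X^k_t,a)\Big\}.
\]
A \emph{pair} consists of $y\in\R$ and a predictable $Z=(Z^1,\dots,Z^{N+1})$ with $\E\int_0^T|Z_t|^2\dd t<\infty$. It determines
\[
Y_t=y-\int_0^t\mathcal H_s(Z_s)\dd s+\sum_{k\le N}\int_0^tZ^k_s\cdot\dd W^k_s+\int_0^tZ^{N+1}_s\cdot\dd U_s .
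\]
Its \emph{residual} is $\eps:=Y_T-G$. Its \emph{policy} $\hat\alpha$ is any predictable selection of minimizers in $\mathcal H_t(Z_t)$. The loss and the profile are
\[
\Lc_N(y,Z):=\|\eps\|^2,\qquad \Lambda_N(y):=\inf_Z\Lc_N(y,Z).
\]
If $b(\cdot,a_0)=\sigma_0h$, this is the BSDE of \cite[Proposition~2.4]{LTY}. In general the drift of $a_0$ has been moved into the forward equation, which is the stabilization used in \cite[Section~4.2]{LTY}.

\subsection{An exact formula for the profile}

For $\eps\in L^2(\Q)$, let $\Vc(\eps):=\inf_{q\in\Qc_N}\{J^N(q)+\E^q[\eps]\}$. This map is nondecreasing and Lipschitz, and $\Vc(0)=V^N$.

\begin{lemma}\label{le:rep}
Under Assumption~\ref{as:1}, every $\eps\in L^2(\Q)$ is the residual of a pair, and that pair satisfies
\begin{equation}\label{eq:rep}
y=\Vc(\eps)=J^N(\hat\alpha)+\E^{\hat\alpha}[\eps].
\end{equation}
If $\eps\ge0$, the pair with residual $2\eps$ satisfies
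\begin{equation}\label{eq:double}
0\le y-J^N(\hat\alpha)\le2\big(\Vc(2\eps)-\Vc(\eps)\big).
\end{equation}
\end{lemma}

\begin{proof}
A BSDE with a Lipschitz driver and square-integrable data has a unique square-integrable solution \cite{EPQ}. Applying this to the terminal value $G+\eps$ gives the pair. For any $q\in\Qc_N$,
\[
G+\eps+\int_0^TF_t(q_t)\dd t=y+\int_0^T\Big(F_t(q_t)+\sum_kZ^k_t\cdot\theta^k_t-\mathcal H_t(Z_t)\Big)\dd t+M_T,
\]
where $M$ is the integral of $Z$ against $(W^{1,q},\dots,W^{N,q},U)$. By Cauchy--Schwarz, $\E^q\langle M\rangle_T^{1/2}<\infty$, so $\E^qM_T=0$. The integrand on the right is nonnegative and vanishes for $q=\hat\alpha$. This proves \eqref{eq:rep}. For \eqref{eq:double}, combine $y=\Vc(2\eps)=J^N(\hat\alpha)+2\E^{\hat\alpha}\eps$ with $\Vc(\eps)\le J^N(\hat\alpha)+\E^{\hat\alpha}\eps$.
\end{proof}

\begin{proposition}\label{pr:dual}
Under Assumption~\ref{as:1},
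\[
\sqrt{\Lambda_N(y)}=\inf_{q\in\Qc_N}\frac{J^N(q)-y}{\|D^q\|}\quad\text{if }y\le V^N,\qquad
\sqrt{\Lambda_N(y)}=\sup_{q\in\Qc_N}\frac{(y-J^N(q))_+}{\|D^q\|}\quad\text{if }y\ge V^N .
\]
In the second case $\Lambda_N(y)$ is attained by a pair with nonnegative residual.
\end{proposition}

\begin{proof}
By Lemma~\ref{le:rep}, $\sqrt{\Lambda_N(y)}=\inf\{\|\eps\|:\Vc(\eps)=y\}$. Any such $\eps$ satisfies $J^N(\hat\alpha)-y\le\|D^{\hat\alpha}\|\|\eps\|$, and $y-J^N(q)\le\|D^q\|\|\eps\|$ for every $q$. This gives ``$\ge$'' in both formulas.

Let $y\le V^N$. Given $q$, the variable $\eps:=-(J^N(q)-y)D^q/\|D^q\|^2$ satisfies $\Vc(\eps)\le y\le\Vc(0)$. Thus $\Vc(\lambda\eps)=y$ for some $\lambda\in[0,1]$, and the first formula follows.

For the second, note that $\{(D^q,J^N(q)):q\in\Qc_N\}$ is convex. Indeed, given $q^0,q^1$ and $\lambda\in[0,1]$, put
\[
D_t:=(1-\lambda)D^{q^0}_t+\lambda D^{q^1}_t,\qquad q_t:=\big((1-\lambda)D^{q^0}_tq^0_t+\lambda D^{q^1}_tq^1_t\big)/D_t .
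\]
Then $D^q_t=D_t$, and $J^N(q)=\E[\int_0^TD_tF_t(q_t)\dd t+D_TG]$ is the same convex combination of $J^N(q^0)$ and $J^N(q^1)$. Let $s$ be the supremum in the statement. The ball of radius $s$ is weakly compact, and $J+\E[D\eps]$ is affine and continuous in each of $\eps$ and $(D,J)$. Sion's minimax theorem \cite{Sion} gives
\[
\max_{\|\eps\|\le s}\Vc(\eps)=\inf_q\big\{J^N(q)+s\|D^q\|\big\}\ge y .
\]
For a maximizer $\eps$ we have $\Vc(|\eps|)\ge y\ge\Vc(0)$. Hence $\Vc(\lambda|\eps|)=y$ for some $\lambda\in[0,1]$.
\end{proof}

\begin{remark}\label{re:kappa}
Put $\kappa_N:=\sup_q\|D^q\|^2$. The proposition gives $|y-V^N|^2\le\kappa_N\Lc_N(y,Z)$ for every pair, and $\kappa_N\Lambda_N(y)\le(K-y)^2$ for $y\le V^N$. Letting $y\to-\infty$ shows that $\kappa_N$ is the best constant in this a posteriori estimate. If $\theta$ depends only on $a$, a constant control gives $\kappa_N=e^{NT\|\theta\|_\infty^2}$. In that case $-\frac1N\log\Lambda_N(y)\to T\|\theta\|_\infty^2$ for every $y<V$.
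\end{remark}

\subsection{The many-particle limit of the profile}

The next condition implies that $a_0$ is the cheapest way of producing its own drift.

\begin{assumption}\label{as:2}
For all $(t,x)$ and $\nu\in\mathcal P(A)$, $f(t,x,\nu)\ge f(t,x,a_0)-C|\theta(t,x,\nu)|$.
\end{assumption}

It holds if $a_0$ minimizes every $f(t,x,\cdot)$. It also holds if $A$ is convex, $b=b_0(t,x)+a$, and $f$ is convex and uniformly Lipschitz in $a$.

\begin{theorem}\label{th:flat}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $V<J_0$. Then
\[
\Lambda_N(y)\longrightarrow(y-J_0)_+^2\qquad\text{for every }y\in\R .
\]
For $y<J_0$ the convergence is exponentially fast in $N$.
\end{theorem}

\begin{proof}
Fix $q\in\Qc_N$ and work under $\Q^q$. For particle $k$ we have $d_b(q,a_0)\le C(\E^q\sE^k(q))^{1/2}$. Assumption~\ref{as:2}, Cauchy--Schwarz and the first bound in \eqref{eq:stab} give
\begin{equation}\label{eq:cheap}
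\E^q[\sC^k(q)]\ge J_0-C\big(\E^q\sE^k(q)\big)^{1/2}.
\end{equation}
By \eqref{eq:logD} and Jensen's inequality, $\sum_k\E^q\sE^k(q)=\E^q\log D^q\le\log\|D^q\|^2$. Averaging \eqref{eq:cheap} over $k$, we find a constant $C_1>0$ such that
\begin{equation}\label{eq:ent}
J^N(q)\ge J_0-C_1s\qquad\text{whenever }\|D^q\|=e^{Ns^2},\ s\ge0 .
\end{equation}

Let $y\ge V^N$ and $s_0:=(J_0-y)_+/C_1$. Apply Proposition~\ref{pr:dual}, taking $q=a_0$ for the lower bound:
\[
(y-J_0)_+\le\sqrt{\Lambda_N(y)}\le\sup_{s\ge0}\,(y-J_0+C_1s)_+e^{-Ns^2}\le(y-J_0)_++C_1N^{-1/2}e^{-Ns_0^2}.
\]
For $y\le V^N$, fix one $q\in\Qc$ with $J(q)<J_0$. By \eqref{eq:ent}, $\|D^q\|\ge e^{cN}$, so $\sqrt{\Lambda_N(y)}\le(J_0-y)e^{-cN}$.
\end{proof}

\begin{remark}[Feedback integrands]
The flatness does not require a path-dependent $Z$. Suppose that $b=a$, $a_0=0$, $\sigma=\mathrm{Id}$, $\sigma_0=0$ and $f(t,x,a)\ge f(t,x,0)$. With $\bar X:=\frac1N\sum_kX^k$, take
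\[
\eps:=M\int_0^T\big(|\bar X_t-x_0|-M^{-2}\big)_+\dd t .
\]
For fixed $M$, its norm is exponentially small in $N$. Under $\Q^q$, every particle is shifted by the Lipschitz path $\Theta_t:=\int_0^t\int_Aa\,q_r(\mathrm da)\dd r$, and $\sup_t|\Theta_t|^2\le C\int_0^T|\Theta_t|\dd t$. With $s:=\E^q\int_0^T|\Theta_t|\dd t$, estimate \eqref{eq:stab} gives
\[
J^N(q)+\E^q\eps\ge J_0-C\sqrt s+M\big(s-TM^{-2}-CN^{-1/2}\big)\ge J_0-C/M-CMN^{-1/2}.
\]
So any $y\in(V,J_0)$ equals $\Vc(\lambda\eps)$ for some $\lambda\in[0,1]$, once $M$ and then $N$ are large. The residual $\lambda\eps$ acts as a running cost in a Markovian BSDE, so $Z_t$ is a function of $t$ and the current particles.
\end{remark}

\subsection{The exact exponential rate}

For $q\in\Qc$, let $\bar\sC(q):=\E[\sC(q)\,|\,U]$ and $\bar\sE(q):=\E[\sE(q)\,|\,U]$. For $y>V$, define
\[
I(y):=\inf\big\{\operatorname{ess\,sup}\bar\sE(q):\ q\in\Qc,\ J(q)<y\big\}.
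\]
This is the least energy budget, imposed for almost every observation path, that allows a cost below $y$. The function $I$ is finite and nonincreasing. Under Assumption~\ref{as:2}, \eqref{eq:cheap} gives $I(y)\ge c(J_0-y)_+^2$.

We first reduce all controls to finitely many paths, in a way that does not involve $N$.

\begin{lemma}\label{le:step}
Let Assumption~\ref{as:1} hold and $\delta>0$. There are an integer $m$, a finite set $\Pi\subset\mathcal P(A)$ and a map $q\mapsto\tilde q$ with the following properties. With $t_i:=iT/m$, the control $\tilde q$ is constant on $(t_i,t_{i+1}]$, with a value in $\Pi$ determined by $q|_{[0,t_i]}$. On any filtered space as in \eqref{eq:state}, and for any $q$,
\[
\E|\sC(\tilde q)-\sC(q)|\le\delta,\qquad \E\big(\sE(\tilde q)-\sE(q)\big)_+\le\delta .
\]
\end{lemma}

\begin{proof}
Let $\Delta:=T/m\le1$ and $\bar q_i:=\Delta^{-1}\int_{t_i}^{t_{i+1}}q_s\dd s$. By compactness, there are a finite $\Pi\ni a_0$ and a Borel map $p:\mathcal P(A)\to\Pi$ such that replacing $\nu$ by $p(\nu)$ changes $b,f,\theta$ by at most $\sqrt\Delta$ on $\{|x|\le1/\Delta\}$. Set $\tilde q:=a_0$ on $[0,t_1]$ and $\tilde q:=p(\bar q_i)$ on $(t_{i+1},t_{i+2}]$.

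Increments of $X^q$ and $L^q$ over a time $2\Delta$ are $O(\sqrt\Delta)$ in $L^2$, and $\sup_t|X^q_t|>1/\Delta$ has probability $O(\Delta^2)$. Let $\varphi_s(\nu):=b(s,X^q_s,\nu)$. Both
\[
\int_{t_i}^{t_{i+1}}\varphi_s(q_s)\dd s\qquad\text{and}\qquad\int_{t_{i+1}}^{t_{i+2}}\varphi_s(\tilde q_s)\dd s
\]
are then within $C\Delta^{3/2}$ of $\Delta\varphi_{t_i}(\bar q_i)$ in $L^2$. The same holds in $L^1$ for $\varphi_s(\nu):=L^q_sf(s,X^q_s,\nu)$. Summing over $i$ gives $d_b(q,\tilde q)+d_f(q,\tilde q)\le C\sqrt\Delta$, and \eqref{eq:stab} bounds the difference of costs.

For the energy, replace $X^{\tilde q}$ by $X^q$ using \eqref{eq:stab}, freeze the coefficients in the same way, and use
\[
\Delta\,|\theta(t_i,X^q_{t_i},\bar q_i)|^2\le\int_{t_i}^{t_{i+1}}|\theta(t_i,X^q_{t_i},q_s)|^2\dd s .
\]
The total error is $O(\sqrt\Delta)$ in $L^1$. Take $m$ large.
\end{proof}

\begin{theorem}\label{th:rate}
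Under Assumption~\ref{as:1}, for every $y>V$,
\[
I(y+)\le\liminf_{N\to\infty}-\frac1N\log\Lambda_N(y)\le\limsup_{N\to\infty}-\frac1N\log\Lambda_N(y)\le I(y).
\]
In particular, the limit exists and equals $I(y)$ for all but countably many $y>V$.
\end{theorem}

\begin{proof}
\emph{Step 1: the bound by $I(y)$.}
Take $q\in\Qc$ with $J(q)<y$ and $\bar\sE(q)\le\rho$ a.s., and let $\gamma>0$. Put $\tau:=\inf\{t:D^q_t\ge e^{N(\rho+\gamma)}\}$. Let $q^N$ follow $q$ up to $\tau$ and equal $a_0$ afterwards. Then $D^{q^N}=D^q_{\tau\wedge T}$ has mean one and is at most $e^{N(\rho+\gamma)}$. Hence $\|D^{q^N}\|^2\le e^{N(\rho+\gamma)}$.

Under $\Q^q$, the time-$t$ version of \eqref{eq:logD}, Doob's inequality and conditional independence give
\[
\sup_t\frac1N\log D^q_t\le\bar\sE(q)+O_{L^2}(N^{-1/2}).
\]
So $\Q^{q^N}(\tau\le T)=\Q^q(\tau\le T)\to0$. Off this event the two densities and the two pathwise costs coincide. The costs have bounded second moments, so $J^N(q^N)\to J(q)$. Proposition~\ref{pr:dual} yields $\Lambda_N(y)\ge(y-J(q)-o(1))^2e^{-N(\rho+\gamma)}$. Optimize over $\gamma$, $\rho$ and $q$.

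\emph{Step 2: reduction of the other bound.}
Since $\Lambda_N(y)\le(y+K)^2$, we may assume $I(y+)>0$. Fix $0<\rho<I(y+)$. We claim that for large $N$ there is no $q\in\Qc_N$ with
\begin{equation}\label{eq:contra}
J^N(q)\le y\qquad\text{and}\qquad\|D^q\|^2\le e^{N\rho}.
\end{equation}
By Proposition~\ref{pr:dual}, the claim gives $\Lambda_N(y)\le(y+K)^2e^{-N\rho}$ and completes the proof.

Suppose that \eqref{eq:contra} holds for some $q=q^N$ along a subsequence. Choose $y'>y$ and $\gamma>0$ with $\rho':=\rho+4\gamma<I(y')$. We shall construct $q''\in\Qc$ with $J(q'')<y'$ and $\bar\sE(q'')\le\rho'$, which contradicts the definition of $I(y')$. Let $M,\delta>0$, to be fixed at the end, and take $m,\Pi,\tilde q$ from Lemma~\ref{le:step}.

\emph{Step 3: averaging over the particles.}
Since $\E^qD^q\le e^{N\rho}$, Markov's inequality gives $\Q^q(\log D^q>N(\rho+\gamma))\le e^{-N\gamma}$. By \eqref{eq:logD}, $\frac1N\sum_k\sE^k(q)\le\rho+2\gamma$ with probability tending to one. Applying Lemma~\ref{le:step} to each particle, we get
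\[
\Q^q\Big(\frac1N\sum_k\sE^k(\tilde q)>\rho+3\gamma\Big)\le\frac\delta\gamma+o(1),\qquad
\E^q\Big[\frac1N\sum_k\sC^k(\tilde q)\Big]\le y+\delta .
\]
View $u\in\Pi^m$ as a deterministic control. On $\{\tilde q=u\}$, pathwise uniqueness on successive intervals gives $\sC^k(\tilde q)=\sC^k(u)$ and $\sE^k(\tilde q)=\sE^k(u)$. Given $U$, the variables $(\sC^k(u),\sE^k(u))$, $k\le N$, are i.i.d. Their averages are therefore within $CN^{-1/2}$ of $(\bar\sC(u),\bar\sE(u))$ in $L^2(\Q^q)$. Define the functional of $U$
\[
\Psi(u):=\bar\sC(u)+M\mathbf 1_{\{\bar\sE(u)>\rho'\}} .
\]
As $\Pi^m$ is finite, evaluation at $u=\tilde q$ gives
\begin{equation}\label{eq:psi}
\E^q[\Psi(\tilde q)]\le y+\delta+M\delta/\gamma+o(1).
\end{equation}

\emph{Step 4: removing the private noises from the control.}
Set $\Psi_m:=\Psi$ and, backwards in $i$,
\[
\Psi_i(u_0,\dots,u_{i-1}):=\min_{u_i\in\Pi}\E\big[\Psi_{i+1}(u_0,\dots,u_i)\,\big|\,\mathcal G_{t_i}\big].
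\]
The number $\Psi_0$ does not depend on $N$. Under $\Q^q$, $U$ is an $\mathbb F^N$-Brownian motion, so conditioning on $\mathcal F^N_{t_i}$ instead of $\mathcal G_{t_i}$ changes nothing. The values $\tilde q_0,\dots,\tilde q_i$ are $\mathcal F^N_{t_i}$-measurable, and induction gives $\E^q\Psi(\tilde q)\ge\Psi_0$. The successive minimizers define $q'\in\Qc$ with $\E\Psi(q')=\Psi_0$. Let $p'$ be the probability that $\bar\sE(q')>\rho'$. Letting $N\to\infty$ in \eqref{eq:psi}, we obtain
\[
J(q')+Mp'\le y+\delta+M\delta/\gamma .
\]

\emph{Step 5: enforcing the budget.}
The process $t\mapsto\frac12\int_0^t\E[\,|\theta(s,X^{q'}_s,q'_s)|^2\,|\,U]\dd s$ is continuous, nondecreasing and $\mathbb G$-adapted. Let $q''$ follow $q'$ while this process is at most $\rho'$, and equal $a_0$ afterwards. Then $\bar\sE(q'')\le\rho'$, and $\sC(q'')=\sC(q')$ outside an event of probability $p'$. Therefore
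\[
J(q'')\le J(q')+C\sqrt{p'}\le J(q')+Mp'+\frac{C^2}{4M}\le y+\delta+\frac{M\delta}\gamma+\frac{C^2}{4M}.
\]
Here $C$ does not depend on $M$ or $\delta$. Choosing $M$ large and then $\delta$ small gives $J(q'')<y'$.
\end{proof}

\begin{remark}\label{re:cv}
With $M=0$, Steps~3 and~4 need no bound on $D^q$. They give $J^N(q)\ge V-\delta-o(1)$ uniformly in $q\in\Qc_N$, which recovers $V^N\to V$.
\end{remark}

In \cite{LTY}, the learned initial value is compared with a Monte Carlo evaluation of the learned policy. This test does not detect the problem.

\begin{corollary}\label{co:check}
Let Assumption~\ref{as:1} hold, $y>V$ and $0<\rho<I(y+)$. For all large $N$ there is a pair $(y_N,Z_N)$ whose policy $\hat\alpha$ satisfies
\[
y_N\ge y,\qquad \Lc_N(y_N,Z_N)\le e^{-N\rho},\qquad 0\le y_N-J^N(\hat\alpha)\le C/N .
\]
\end{corollary}

\begin{proof}
Fix $\rho_1\in(\rho,I(y+))$. For large $N$, Proposition~\ref{pr:dual} and Theorem~\ref{th:rate} give $\eps\ge0$ with $\Vc(\eps)=y$ and $\|\eps\|^2\le e^{-N\rho_1}$. For integers $0\le j\le N(\rho_1-\rho)/\log4$ we have $\|2^j\eps\|^2\le e^{-N\rho}$. The numbers $\Vc(2^j\eps)$ are nondecreasing in $j$ and lie in $[y,J_0+1]$. Hence two consecutive ones differ by at most $C/N$, and \eqref{eq:double} applies.
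\end{proof}

\section{Consequences for numerical schemes}\label{s:3}

\subsection{Exploration by a common random control}

For a sampling law $R\ll\Q$, consider the loss
\[
\Lc_N^R(y,Z):=\E^R[\eps^2]+|J^N(\hat\alpha)-y|^2 .
\]
It vanishes at the exact solution. By Corollary~\ref{co:check}, the choice $R=\Q$ does not give a bound uniform in $N$.

Let $(a_j)_{j\ge1}$ be dense in $A$; if $A$ is finite, let its first $|A|$ terms list $A$. Let $\mathcal U_m$ be the set of step functions on the uniform grid with $m$ steps and values in $\{a_1,\dots,a_m\}$. Define
\[
R_\star:=\sum_{m\ge1}\frac{2^{-m}}{|\mathcal U_m|}\sum_{u\in\mathcal U_m}\Q^u .
\]
To sample from $R_\star$, one draws a step function $u$ and applies it to \emph{all} particles. The equation for $Y$ is unchanged, with $\mathrm dW^k=\mathrm dW^{k,u}+\theta(t,X^k_t,u_t)\dd t$.

\begin{theorem}\label{th:explore}
Under Assumption~\ref{as:1}, there is a function $\omega$, independent of $N$ and with $\omega(0+)=0$, such that every pair with $\Lc^{R_\star}_N(y,Z)\le r$ satisfies
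\[
y,\ J^N(\hat\alpha)\ \in\ \big[\,V^N-\sqrt r,\ V+\omega(r)\,\big].
\]
Thus both quantities tend to $V$ as $N\to\infty$ and $r\to0$, at any relative speed.

If $A$ is finite and $b(\cdot,a),f(\cdot,a)\in C^{1,2}_b$ for every $a$, one can take $\omega(r)\le C/\log(1/r)$ for $r\le1/2$. Here $C$ depends only on $T$, $d$, $|A|$ and the bounds on the data and these derivatives.
\end{theorem}

\begin{proof}
\emph{Step 1: domination.}
The lower bounds follow from $J^N(\hat\alpha)\ge V^N$. Let $V_m$ be the infimum of $J$ over controls $\alpha\in\Qc$ with paths in $\mathcal U_m$. For such a control, $D^\alpha=D^u$ on $\{\alpha=u\}$. Hence
\[
D^\alpha\le\sum_{u\in\mathcal U_m}D^u\le2^m|\mathcal U_m|\,\frac{\mathrm dR_\star}{\mathrm d\Q}.
\]
By \eqref{eq:rep}, $y\le J(\alpha)+\E^\alpha\eps\le J(\alpha)+(2^m|\mathcal U_m|r)^{1/2}$. The upper bounds therefore hold with
\[
\omega(r):=\sqrt r+\inf_m\big\{V_m-V+(2^m|\mathcal U_m|r)^{1/2}\big\}.
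\]

\emph{Step 2: $V_m\to V$.}
Let $q\in\Qc$. Project the actions to a nearest point of $\{a_1,\dots,a_j\}$. By dominated convergence and \eqref{eq:stab}, the cost converges to $J(q)$ as $j\to\infty$. So we may assume that $q$ is carried by these $j$ actions.

For $m\ge j$, construct $\alpha$ recursively from the deficits
\[
\Xi_t(a):=\int_0^t\big(q_s(\{a\})-\mathbf 1_{\{\alpha_s=a\}}\big)\dd s .
\]
On each grid interval, use an action whose deficit at the left endpoint is largest. This rule is $\mathbb G$-predictable. The deficits sum to zero, so the selected one starts nonnegative, and the others do not decrease during the step. Thus all deficits stay above $-T/m$, and $|\Xi|\le jT/m$.

For $\varphi_s(a)=b(s,X^q_s,a)$ or $\varphi_s(a)=L^q_sf(s,X^q_s,a)$,
\begin{equation}\label{eq:round}
\int_0^t\big(\varphi_s(q_s)-\varphi_s(\alpha_s)\big)\dd s=\sum_a\int_0^t\varphi_s(a)\dd\Xi_s(a).
\end{equation}
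The integrands are continuous, while each $\Xi(a)$ is $1$-Lipschitz and tends to zero uniformly as $m\to\infty$. So \eqref{eq:round} tends to zero uniformly in $t$, almost surely and in $L^2$. By \eqref{eq:stab}, $J(\alpha)\to J(q)$. Hence $V_m\to V$ and $\omega(0+)=0$.

\emph{Step 3: the rate.}
Under the extra hypotheses, $\varphi(a)$ is an It\^o process with coefficients bounded in $L^2$. Integration by parts bounds \eqref{eq:round} by $C/m$ in $L^2$, uniformly in $q$. So $V_m-V\le C/m$, while $|\mathcal U_m|\le|A|^m$. Take $m=\lceil\log(1/r)/(2\log(2|A|))\rceil$.
\end{proof}

\subsection{Global minimizers of the time-discretized loss}

We now study Algorithm~2 of \cite{LTY} itself, in the following setting, which replaces Assumption~\ref{as:1}.

\begin{assumption}\label{as:3}
We have $d=1$, $b=a$, $\sigma=1$, $\sigma_0=0$, $f=a^2$ and $A=\{a\in\R:|a|\le\bar a\}$ with $0<\bar a\le\infty$. The functions $h(x)$ and $g(x)\ge0$ are continuous with polynomial growth. With $X=x_0+W$,
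\[
\sup_{n\ge1}\E\exp\Big(\frac{3T}n\sum_{i<n}h(X_{iT/n})^2\Big)<\infty .
\]
\end{assumption}

Let $\Delta:=T/n$, $X^k_i:=x_0+W^k_{i\Delta}$, $L_0^k:=1$ and $\bar L_i:=\frac1N\sum_kL^k_i$. Let $\xi_{i+1}\in\R^{N+1}$ be the increment of $(W^1,\dots,W^N,U)$ over $[i\Delta,(i+1)\Delta]$. The scheme is
\begin{align*}
L^k_{i+1}&=L^k_i\exp\big(h(X^k_i)\xi^{N+1}_{i+1}-\tfrac12h(X^k_i)^2\Delta\big),\\
Y_{i+1}&=Y_i+\chi\Big(\bar L_i,\sum_{k\le N}Z^k_i\Big)\Delta+Z_i\cdot\xi_{i+1},\qquad Y_0=y,
\end{align*}
where $\chi(l,\zeta):=\sup_{a\in A}(-la^2-a\zeta)\in[0,\zeta^2/(4l)]$ is minus the Hamiltonian. The loss is $\Lc_{N,n}(y,Z):=\E|Y_n-G|^2$, with $G:=\frac1N\sum_kL^k_ng(X^k_n)$.

Let $\mathcal Z$ be any class of adapted square-integrable sequences that contains the DeepSets integrands \cite{GLPW,LTY}
\[
Z_i=\Phi_{2,i}\Big(\frac1N\sum_k\Phi_{1,i}(X^k_i,L^k_i)\Big).
\]
Here the latent dimension is at least three, and $\Phi_{1,i},\Phi_{2,i}$ are ReLU networks with two hidden layers of arbitrary width.

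\begin{theorem}\label{th:disc}
Let Assumption~\ref{as:3} hold. Let $(y_{N,n},Z)$ minimize $\Lc_{N,n}$ over $\R\times\mathcal Z$ up to an error $1/N$. Then, for all $\eta\in(0,1)$ and with $C$ independent of $N,n,\eta$,
\begin{equation}\label{eq:disc}
y_{N,n}\le\E\Big[e^{-\frac\eta2\Delta\sum_{i\le n-2}h(X_{i\Delta})^2}g(X_T)\Big]+C(1-\eta^2)^{-n/4}\sqrt{n/N}.
\end{equation}
Consequently, if $n\to\infty$ and $n/\log N\to0$,
\[
\limsup y_{N,n}\le\E\Big[e^{-\frac12\int_0^Th(X_t)^2\dd t}g(X_T)\Big].
\]
\end{theorem}

\begin{proof}
Integrating over $U$ first, Assumption~\ref{as:3} bounds $1/L^k_i$ and $L^k_i(1+|X^k_i|)^p$ in $L^2$, for every $p$ and uniformly in $n$. Let $\bar g(x):=\E g(x+W_\Delta)$. Omitting the index $n-1$, put
\[
\Gamma:=\frac1N\sum_kL^k\bar g(X^k),\qquad Z_*^k:=\frac1NL^k\bar g'(X^k),\qquad Z_*^{N+1}:=\frac1N\sum_kL^k(h\bar g)(X^k).
\]
Then $\Gamma$ and $\Delta Z_*$ are the conditional expectations of $G$ and $G\xi_n$ at step $n-1$. By orthogonality,
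\begin{equation}\label{eq:pyth}
\Lc_{N,n}(y,Z)=\beta+\E[S^2]+\Delta\,\E|Z_{n-1}-Z_*|^2,
\end{equation}
where $\beta:=\E|G-\Gamma-Z_*\cdot\xi_n|^2$ does not depend on the pair and $S:=Y_n-Z_{n-1}\cdot\xi_n-\Gamma$.

\emph{Step 1: the infimum is at most $\beta+Cn/N$.}
Take $y=0$ and $Z_i=0$ for $i\le n-2$. At the last step take $Z^{N+1}=Z_*^{N+1}$ and $Z^k=\zeta/N$, where $\zeta\ge0$ solves $\chi(\bar L,\zeta)\Delta=\Gamma$. Then $S=0$. For $\zeta\ge0$, either $\chi(l,\zeta)=\zeta^2/(4l)$ or $\chi(l,\zeta)\ge\bar a\zeta/2$. Hence
\[
\Delta\zeta^2\le4\bar L\Gamma+4\Gamma^2/(\bar a^2\Delta).
\]
Also $\Delta\bar g'(x)^2\le\E g(x+W_\Delta)^2$. So the last term of \eqref{eq:pyth} is at most $Cn/N$.

This integrand is a continuous function of the three averages $(\bar L,\Gamma,Z_*^{N+1})$. For fixed $N$ and $n$, clip $\zeta$ and $Z_*^{N+1}$ at a high level; the loss converges by dominated convergence. One ReLU layer approximates continuous functions uniformly on compact sets \cite{LLPS}, and a second layer performs the clipping. This gives uniformly bounded DeepSets integrands converging in probability to the clipped one. Since $1/\bar L\in L^2$, their losses converge too.

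\emph{Step 2: a bound on $y$.}
By Step~1 and \eqref{eq:pyth}, the given pair has $\E[S^2]\le Cn/N$. Since $\chi\ge0$,
\[
S\ge y_{N,n}+\sum_{i\le n-2}Z_i\cdot\xi_{i+1}-\Gamma .
\]
Let $\tilde\Q$ multiply the variances of the first $n-1$ increments of $U$ by $1-\eta$, leaving the other increments unchanged. Its density is bounded and has $L^2(\Q)$-norm $(1-\eta^2)^{-(n-1)/4}$. Under $\tilde\Q$, the sum has mean zero, and the mean of $\Gamma$ is the expectation in \eqref{eq:disc}. Taking $\tilde\Q$-expectations and using Cauchy--Schwarz gives \eqref{eq:disc}.

For the last assertion, pass to the limit at fixed $\eta$, and then let $\eta\uparrow1$.
\end{proof}

\section{Examples}\label{s:4}

\subsection{An explicit rate}

Take $d=1$, $A=[-1,1]$, $b=f=a$, $g=0$, $\sigma=1$, $\sigma_0=0$, $a_0=0$ and any bounded Lipschitz $h$. Then $V=-T$ and $J_0=0$. Under a budget $\rho\le T/2$ the best cost is $-\sqrt{2\rho T}$, by Cauchy--Schwarz, and a constant control attains it. Theorem~\ref{th:rate} and Remark~\ref{re:kappa} give
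\[
-\frac1N\log\Lambda_N(y)\longrightarrow
\begin{cases}T,&y<-T,\\ y^2/(2T),&-T<y\le0,\\ 0,&y>0.\end{cases}
\]

\subsection{Optimality of the logarithmic bound}

Take $d=T=1$, $A=\{-1,0,1\}$, $b=a$, $a_0=0$, $\sigma=1$, $\sigma_0=h=g=0$ and $f=\phi(t)a$, where $\phi\in C^1$ and $|\phi|,|\phi'|\le\pi$. The logarithmic bound of Theorem~\ref{th:explore} holds with one constant for this whole family.

\begin{proposition}\label{pr:opt}
Let $m\ge1$ be an integer, $r:=e^{-m/8}$ and $N\ge64m/r$. For every probability $R\ll\Q$, there are a function $\phi$ as above and a pair with
\[
\Lc^R_N(y,Z)\le r\qquad\text{and}\qquad y\ge V+\frac1{64\log(1/r)} .
\]
\end{proposition}

\begin{proof}
For $s\in\{\pm1\}^m$, let $\phi_s(t):=m^{-1}s_j\sin^2(\pi mt)$ on $I_j:=[\frac{j-1}m,\frac jm]$. Then $V=-\frac1{2m}$. With $\bar W:=\frac1N\sum_kW^k$, let $w_j$ be the projection of $\int_{I_j}\sin^2(\pi mt)\dd\bar W_t$ onto $[-\frac1{2m},\frac1{2m}]$. Put
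\[
S_s:=\frac1m\sum_js_jw_j,\qquad \eps_s:=\Big(-\frac1{4m}-S_s\Big)_+\le\frac1{4m},\qquad \delta:=(mN)^{-1/2}.
\]
For uniform random signs and a fixed path, Hoeffding's inequality shows that $\eps_s>0$ has probability at most $e^{-m/8}$. By Fubini's theorem, some $s$ satisfies $\E^R[(2\eps_s)^2]\le r/4$. Take $\phi=\phi_s$ and the pair with residual $2\eps_s$.

Under $\Q^q$, the drift part of $\int_{I_j}\sin^2(\pi mt)\dd\bar W_t$ lies in $[-\frac1{2m},\frac1{2m}]$, and the martingale part has variance at most $\delta^2$. Hence $S_s$ is within $\delta$ of the pathwise cost in $L^1(\Q^q)$. As $S_s+\eps_s\ge-\frac1{4m}$, we get $\Vc(\eps_s)\ge-\frac1{4m}-\delta$. A deterministic relaxed control with mean $-s_j/2$ on $I_j$ has pathwise cost $-\frac1{4m}$, so $\Vc(2\eps_s)\le-\frac1{4m}+2\delta$.

By \eqref{eq:double}, $|J^N(\hat\alpha)-y|^2\le36\delta^2\le3r/4$, so $\Lc^R_N\le r$. Finally $\delta\le\frac1{8m}$, so $y\ge\Vc(\eps_s)\ge V+\frac1{8m}$, and $8m=64\log(1/r)$.
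\end{proof}

\subsection{The linear--quadratic benchmark}

The benchmark of \cite[Section~4.1]{LTY} has $\bar a=\infty$, $h(x)=x$, $g(x)=x^2$, $x_0=0$ and $T=1/2$. It violates Assumption~\ref{as:1} but satisfies Assumption~\ref{as:3}. Indeed, the exponent there is a nonnegative Gaussian quadratic form with mean at most $3/8$, so its exponential moment is at most $(1-3/4)^{-1/2}=2$. By Mehler's formula, in the regime of Theorem~\ref{th:disc},
\[
\limsup y_{N,n}\le\frac{\tanh T}{\sqrt{\cosh T}}<0.4352,
\qquad\text{whereas}\qquad
V=\tanh T+\int_0^T\frac{\tanh^2t}{1+T-t}\dd t\approx0.4959 .
\]

The zero control costs $J_0=0.5$. At $N=1000$, Table~1 of \cite{LTY} reports Deep BSDE initial values between $0.4843$ and $0.4940$, and policy costs between $0.5074$ and $0.5114$. Those runs use finite networks and finite training, and are not in the regime $n=o(\log N)$. They are compatible with a loss that is nearly flat below $J_0$, but we do not prove that this is their cause.

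\section{Conclusion}\label{s:5}

Under Assumptions~\ref{as:1} and~\ref{as:2}, and whenever control is useful, the Deep BSDE loss of the weighted particle problem ceases to identify the value as $N$ grows, although the particle problem itself converges. Above the optimal value, the exponential size of the smallest loss is given by a minimum-energy problem under partial observation. Common random exploration with a policy evaluation restores a uniform bound. For finitely many actions and smooth data, its logarithmic order is optimal among cost-independent sampling laws.

Several questions remain open. Below $V$, we identify the exact exponent only when $\theta$ depends on the action alone. Theorem~\ref{th:explore} is a continuous-time statement, and Theorem~\ref{th:disc} leaves open the behavior of global minimizers when $N$ and $n$ are polynomially related. We have not studied the training dynamics or the mean-field extension of \cite{LTY}. The direct algorithm of \cite{LTY} minimizes the cost itself and is not affected by these results.

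\begin{thebibliography}{99}\small
\bibitem{AAO} K.~Andersson, A.~Andersson and C.~W.~Oosterlee, Convergence of a robust deep FBSDE method for stochastic control, \emph{SIAM J. Sci. Comput.} 45 (2023); arXiv:2201.06854.
\bibitem{AAO2} K.~Andersson, A.~Andersson and C.~W.~Oosterlee, The deep multi-FBSDE method: a robust deep learning method for coupled FBSDEs, arXiv:2503.13193.
\bibitem{BEHZ} E.~Bayraktar, I.~Ekren, X.~He and X.~Zhang, Quantitative particle approximation for controlled nonlinear filtering, arXiv:2608.00686.
\bibitem{BS} C.~Bender and J.~Steiner, A posteriori estimates for backward SDEs, \emph{SIAM/ASA J. Uncertain. Quantif.} 1 (2013).
\bibitem{BT} B.~Bouchard and X.~Tan, Limit theory for mean-field control problems with common noise adapted controls, arXiv:2509.14734.
\bibitem{EPQ} N.~El Karoui, S.~Peng and M.~C.~Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997).
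\bibitem{GLPW} M.~Germain, M.~Lauri\`ere, H.~Pham and X.~Warin, DeepSets and their derivative networks for solving symmetric PDEs, \emph{J. Sci. Comput.} 91 (2022).
\bibitem{HJE} J.~Han, A.~Jentzen and W.~E, Solving high-dimensional partial differential equations using deep learning, \emph{Proc. Natl. Acad. Sci. USA} 115 (2018).
\bibitem{HL} J.~Han and J.~Long, Convergence of the deep BSDE method for coupled FBSDEs, \emph{Probab. Uncertain. Quant. Risk} 5 (2020).
\bibitem{HJ} L.~P.~Hansen and R.~Jagannathan, Assessing specification errors in stochastic discount factor models, \emph{J. Finance} 52 (1997).
\bibitem{Ji} S.~Ji, Dual method for continuous-time Markowitz's problems with nonlinear wealth equations, \emph{J. Math. Anal. Appl.} 366 (2010).
\bibitem{KLP} I.~Kharroubi, N.~Langren\'e and H.~Pham, A numerical algorithm for fully nonlinear HJB equations: an approach by control randomization, \emph{Monte Carlo Methods Appl.} 20 (2014).
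\bibitem{LTY} M.~Lauri\`ere, X.~Tan and J.~Yang, Particle methods with deep learning for stochastic control under partial observation, arXiv:2606.09055.
\bibitem{LLPS} M.~Leshno, V.~Ya.~Lin, A.~Pinkus and S.~Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, \emph{Neural Networks} 6 (1993).
\bibitem{Mu} R.~Munos, Error bounds for approximate policy iteration, \emph{Proc. ICML} (2003).
\bibitem{RSZ} C.~Reisinger, W.~Stockinger and Y.~Zhang, A posteriori error estimates for fully coupled McKean--Vlasov forward-backward SDEs, \emph{IMA J. Numer. Anal.} 44 (2024).
\bibitem{SBD} S.~Sager, H.~G.~Bock and M.~Diehl, The integer approximation error in mixed-integer optimal control, \emph{Math. Program.} 133 (2012).
\bibitem{Sch} M.~Schweizer, Approximation pricing and the variance-optimal martingale measure, \emph{Ann. Probab.} 24 (1996).
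\bibitem{Sion} M.~Sion, On general minimax theorems, \emph{Pacific J. Math.} 8 (1958).
\end{thebibliography}
\end{document}
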